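# A short proof of a corrected conservativeness theorem for multivariate initial sequence estimators

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kosorok (1998) stated that three initial sequence estimators of the Monte Carlo covariance of a stationary, irreducible, reversible Markov chain are asymptotically conservative. We show that the statement is false as written, and we give a short proof of a corrected version, with probability one. The correction assumes that the sum of the lag two and lag three autocovariance matrices is positive definite or zero, and it deletes from the monotone and convex estimators any term that is not positive semidefinite. Two bivariate examples show that neither change can be omitted. One elementary projection inequality replaces the original theory of matrix maximums and minorants.

*Keywords:* Autocovariance estimators, Fejér monotonicity, Initial sequence estimators, Loewner order, Markov chain Monte Carlo, Reversible chains.

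## 1 Introduction

An average computed by Markov chain Monte Carlo should come with an estimate of its error, preferably one that is not too small. Let $\{\beta_i, i\ge1\}$ be a stationary, irreducible, reversible Markov chain in $\Re^p$, or a function of such a chain, with finite second moments. Its mean $\mu$ is estimated by

$$\hat\mu_n\equiv n^{-1}\sum_{i=1}^n\beta_i .$$

For $p=1$, Geyer (1992) gave three asymptotically conservative estimators of $n\,\mathrm{var}[\hat\mu_n]$, based on initial positive, monotone and convex sequences. Kosorok (1998) extended them to general $p$. His main result, Theorem 2 of that report, asserts that the extensions are conservative in every direction. Our references are to the report; we have not compared the journal version (Kosorok, 2000).

That theorem cannot be proved exactly as stated, for two reasons. First, it relies on strict positivity of the paired autocovariances, which does not follow from its hypotheses. Second, it relies on the existence of greatest lower bounds of symmetric matrices. Kadison (1951) showed that two symmetric matrices have a greatest lower bound only when they are comparable (see also Stott, 2016). We show that each problem makes the conclusion itself fail.

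The goal of this paper is a simple proof of the theorem once these two problems are repaired. We assume the strict positivity that Kosorok's Theorem 1 asserts, and we delete terms that are not positive semidefinite. No further moment or mixing condition is added. The positive sequence estimator is unchanged, and the other two are unchanged whenever they have the extremal properties claimed for them. The original argument passes through five lemmas, three of them on extremal matrices. Ours needs one lemma, whose proof is a single trace calculation. The spectral representation and the final passage to the limit follow Geyer (1992). The new step is the treatment of the matrix minimums.

The closest later work is that of Dai and Jones (2017). They observed in simulations that Kosorok's rule stops too early, and they proved that a different rule is conservative for the determinant. Banerjee and Vats (2024) combine univariate initial sequence estimators with batch means under a strong invariance principle. Song and Berg (2023) obtain a consistent moment least squares estimator for geometrically ergodic chains. These results concern other estimators and do not give the inequalities considered here.

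Section 2 presents the two preliminary results. Section 3 defines the estimators and states the corrected theorem, and Section 4 describes the counterexamples. All proofs are in Section 5.

## 2 Autocovariances and matrix minimums

For symmetric matrices, $A\ge B$ means that $A-B$ is positive semidefinite, and $A>B$ means that it is positive definite. We use the Frobenius norm $\|A\|\equiv(\mathrm{tr}\,A^2)^{1/2}$. For $j\ge0$, let $G_j$ be the symmetric part of $E[(\beta_1-\mu)(\beta_{1+j}-\mu)^T]$, and let $\widehat G_j$ be the symmetric part of

$$n^{-1}\sum_{i=1}^{n-j}(\beta_i-\hat\mu_n)(\beta_{i+j}-\hat\mu_n)^T ,$$

an empty sum being zero. Put $\Gamma_j\equiv G_{2j}+G_{2j+1}$ and $\widehat\Gamma_j\equiv\widehat G_{2j}+\widehat G_{2j+1}$. As in Kosorok's proof, the target is

$$H_0\equiv-G_0+2\sum_{j=0}^\infty\Gamma_j ,$$

which we assume finite. For an aperiodic chain $G_j\to0$, so $n\,\mathrm{var}[\hat\mu_n]\to H_0$ by Cesàro summation.

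The first result is the matrix form of Geyer's Theorem 3.1, with the condition needed for strictness.

**THEOREM 1** *For every $j\ge0$, the matrices $\Gamma_j$, $\Gamma_j-\Gamma_{j+1}$ and $\Gamma_j-2\Gamma_{j+1}+\Gamma_{j+2}$ are positive semidefinite. If $\Gamma_1>0$, they are all positive definite.*

When $\Gamma_1>0$, minimizing and maximizing the quadratic forms over the unit sphere gives all the eigenvalue statements in Kosorok's Theorem 1. Those statements include $\Gamma_1>0$, so this condition is equivalent to the conclusion of his theorem.

Let $A^+$ be obtained from $A$ by replacing its negative eigenvalues with zero. Kosorok's matrix minimum is

$$A\wedge B\equiv A-(A-B)^+,\qquad \min\{A_1,\ldots,A_k\}\equiv\min\{A_1,\ldots,A_{k-1}\}\wedge A_k ,$$

with $\min\{A_1\}\equiv A_1$. The operation $\wedge$ is the generalized infimum of operator theory (Topping, 1965; Foulis et al., 2016, Section 4). It is continuous, and $A\wedge B=B$ when $A\ge B$.

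It does not preserve positivity. With $w\equiv(1,0)^T$ and $\Sigma\equiv\begin{bmatrix}1&1\\1&2\end{bmatrix}$,

$$4\Sigma\wedge(\Sigma+tww^T)=4\Sigma-(3\Sigma-tww^T)^+\longrightarrow\begin{bmatrix}4&4\\4&2\end{bmatrix}\quad\text{as }t\to\infty. \tag{1}$$

Indeed, for large $t$ the matrix $3\Sigma-tww^T$ has one positive eigenvalue, which tends to 6, and its eigenvector tends to $(0,1)^T$. The limit in (1) is indefinite.

Thus a common lower bound need not lie below the minimum. However, taking a minimum never increases the distance to such a bound, and this is all we need:

**LEMMA 1** *Let $B=\min\{A_1,\ldots,A_k\}$. Then $B\le A_i$ for every $i$. If $L\le A_i$ for $2\le i\le k$, then*

$$\|B-L\|\le\|A_1-L\| .$$

The bound does not depend on $k$. It is an instance of the familiar Fejér monotonicity of successive projections onto convex sets (see Bauschke and Borwein, 1996), since $A\wedge B$ is the projection of $A$ onto $\{X:X\le B\}$. We prove it directly.

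## 3 The three estimators

Let $\hat m$ be the largest $m\ge0$ such that $\widehat\Gamma_j>0$ for all $1\le j\le m$. For $0\le i\le\hat m$, the positive and monotone sequences are

$$\widehat\Gamma^{(1)}_i\equiv\widehat\Gamma_i,\qquad \widehat\Gamma^{(2)}_i\equiv\min\{\widehat\Gamma_0,\ldots,\widehat\Gamma_i\}.$$

The convex sequence starts from $\widehat\Gamma^{(3)}_0\equiv\widehat\Gamma_0$ and continues, for $1\le i\le\hat m$, with

$$\widehat\Gamma^{(3)}_i\equiv\min_{i\le j\le\hat m}\left\{\frac{(j-i)\widehat\Gamma^{(3)}_{i-1}+\widehat\Gamma^{(2)}_j}{j-i+1}\right\}, \tag{2}$$

the terms being taken in increasing order of $j$. Since $\wedge$ commutes with translations, (2) is the recursion used in the proof of Kosorok's Lemma 3. (The display preceding that lemma has misprints in its denominator and range.) His estimators are

$$\widehat H_r\equiv-\widehat G_0+2\sum_{i=0}^{\hat m}\widehat\Gamma^{(r)}_i,\qquad r=1,2,3.$$

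Write $[A]\equiv A$ if $A\ge0$, and $[A]\equiv0$ otherwise. The corrected estimators are

$$\widetilde H_r\equiv-\widehat G_0+2\sum_{i=0}^{\hat m}\left[\widehat\Gamma^{(r)}_i\right],\qquad r=1,2,3.$$

This is a variant of the adjustment of Dai and Jones (2017), who replace terms by their positive parts. We use deletion because it preserves the ordering of the estimators.

The first term is never deleted. With $x_i\equiv\beta_i-\hat\mu_n$ for $1\le i\le n$ and $x_0=x_{n+1}=0$,

$$2n\widehat\Gamma_0=\sum_{i=0}^n(x_i+x_{i+1})(x_i+x_{i+1})^T\ge0 .$$

Hence $\widetilde H_1=\widehat H_1$ always. Moreover, whenever the two recursions do produce greatest monotone and convex minorants, these dominate the zero sequence. In that case nothing is deleted, and $\widetilde H_r=\widehat H_r$ for all $r$.

**THEOREM 2** *For a stationary, irreducible, reversible chain with finite second moments and finite $H_0$, suppose that $\Gamma_1$ is positive definite or zero. Then, with probability one, for all $u\in\Re^p$,*

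$$\liminf_{n\to\infty}u^T\widehat H_1u\;\ge\;\liminf_{n\to\infty}u^T\widetilde H_2u\;\ge\;\liminf_{n\to\infty}u^T\widetilde H_3u\;\ge\;u^TH_0u .$$

Kosorok's statement is the same display with $\widehat H_2,\widehat H_3$ in place of $\widetilde H_2,\widetilde H_3$, and with no condition on $\Gamma_1$. For $p=1$ the two statements coincide, since the condition is automatic and all terms are nonnegative.

## 4 Two counterexamples

The next result shows that each correction is needed even when the other has been made. It is not used in the proof of Theorem 2.

**THEOREM 3** *There are stationary, irreducible, aperiodic, reversible Markov chains in $\Re^2$, with finite second moments and finite $H_0$, having the following properties.*

*(a) In the first, $\Gamma_1$ is singular and nonzero. For $u=(0,1)^T$ we have $u^TH_0u=3$, while for $r=1,2,3$,*

$$\liminf_{n\to\infty}P\left(u^T\widehat H_ru=u^T\widetilde H_ru\le5/2\right)\ge1/2 .$$

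*(b) In the second, $\Gamma_1>0$. For $u=(1,-1)^T$ there are sample sizes $n_k\to\infty$ such that*

$$\liminf_{k\to\infty}P\left(u^T\widehat H_3u\le u^T\widehat H_2u\le-k\ \text{ at }n=n_k\right)>0 .$$

In (a), a white noise coordinate stops the summation before the correlation in the other coordinate has been collected. In (b), a rare pair of large observations creates a negative eigenvalue as in (1), and the running minimum carries it through a very large number of terms.

Both examples refute the original assertion whether it is read almost surely or in probability. The second chain is unbounded and built from increasingly rare events. We do not determine whether the uncorrected $\widehat H_2$ and $\widehat H_3$ are conservative under stronger moment and mixing conditions.

## 5 Proofs

We use two standard facts. A stationary irreducible chain is ergodic, so Birkhoff's theorem gives $\widehat G_j\to G_j$ for all $j$, with probability one. The transition operator of a reversible chain is a self-adjoint contraction on $L^2$, so the spectral theorem gives, for each $u$, a finite positive measure $\nu_u$ on $[-1,1]$ with $u^TG_ju=\int\lambda^j\,d\nu_u(\lambda)$.

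*Proof of Theorem 1.* The values at $u$ of the three quadratic forms are

$$\int\lambda^{2j}(1+\lambda)(1-\lambda^2)^r\,d\nu_u(\lambda),\qquad r=0,1,2,$$

and the integrands are nonnegative. Ergodicity gives $\nu_u(\{1\})=\lim_n\mathrm{var}[u^T\hat\mu_n]=0$. If $u^T\Gamma_1u>0$, then $\nu_u$ therefore gives positive mass to $\{0<|\lambda|<1\}$, where every integrand is positive. □

*Proof of Lemma 1.* By induction it suffices to take $k=2$. Put $R=(A_1-A_2)^+$ and $S=(A_2-A_1)^+$. Then $B=A_1-R=A_2-S$, which gives the first claim. Since $RS=0$, and since $R$ and $A_2-L$ are positive semidefinite,

$$\mathrm{tr}\,R(B-L)=\mathrm{tr}\,R(A_2-L)\ge0 .$$

Hence $\|A_1-L\|^2=\|(B-L)+R\|^2\ge\|B-L\|^2$. □

*Proof of Theorem 2.* The first term in (2) is $\widehat\Gamma^{(2)}_i$, so Lemma 1 gives $\widehat\Gamma^{(3)}_i\le\widehat\Gamma^{(2)}_i\le\widehat\Gamma_i$. The map $A\mapsto[A]$ is monotone, because $0\le A\le B$ forces $B\ge0$. Thus $\widehat H_1\ge\widetilde H_2\ge\widetilde H_3$, and only the last inequality of the theorem remains.

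Fix a sample path on which every $\widehat G_j\to G_j$. If $\Gamma_1=0$, then $\Gamma_j=0$ for all $j\ge1$ by Theorem 1, and $\widetilde H_3\ge-\widehat G_0+2\widehat\Gamma_0\to H_0$. Assume from now on that $\Gamma_1>0$. Then every $\Gamma_j>0$, so $\hat m\to\infty$.

Continuity of $\wedge$ and the identity $\Gamma_{j-1}\wedge\Gamma_j=\Gamma_j$ give $\widehat\Gamma^{(2)}_j\to\Gamma_j$ for each fixed $j$, by induction. Lemma 1 with $L=0$ gives $\|\widehat\Gamma^{(2)}_j\|\le\|\widehat\Gamma_0\|$ for all $j\le\hat m$.

We next show by induction that $\widehat\Gamma^{(3)}_i\to\Gamma_i$, the case $i=0$ being immediate. For $i\ge1$ put

$$\delta_n\equiv\left\|\widehat\Gamma^{(3)}_{i-1}-\Gamma_{i-1}\right\|+\max_{i\le j\le\hat m}\frac{\|\widehat\Gamma^{(2)}_j-\Gamma_j\|}{j-i+1}.$$

The numerators are at most $\|\widehat\Gamma_0\|+\|\Gamma_0\|$ and tend to zero for each fixed $j$. With the induction hypothesis, this gives $\delta_n\to0$. The $j$th term in (2) is within $\delta_n$ of

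$$\frac{(j-i)\Gamma_{i-1}+\Gamma_j}{j-i+1},$$

which is at least $\Gamma_i$ by the convexity in Theorem 1. So $L_n\equiv\Gamma_i-\delta_nI$ lies below every term in (2), and Lemma 1 yields

$$\left\|\widehat\Gamma^{(3)}_i-L_n\right\|\le\left\|\widehat\Gamma^{(2)}_i-L_n\right\|\to0 .$$

Since $L_n\to\Gamma_i$, the induction is complete.

Because $\Gamma_i>0$, each fixed term is eventually retained, so $[\widehat\Gamma^{(3)}_i]\to\Gamma_i$. All the summands $[\widehat\Gamma^{(3)}_i]$ are positive semidefinite, and Fatou's lemma gives

$$\liminf_{n\to\infty}u^T\widetilde H_3u\ge-u^TG_0u+2\sum_{i=0}^\infty u^T\Gamma_iu=u^TH_0u .\qquad\square$$

*Proof of Theorem 3(a).* Let the first coordinate be independent standard normal noise. Let the second be an independent stationary Gaussian AR(1) process with variance 1 and lag-one correlation $1/2$. Then $\Gamma_1=\mathrm{diag}(0,3/8)$ and $u^TH_0u=3$.

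By the central limit theorem for finitely dependent sequences, $\sqrt n$ times the upper left entry of $\widehat\Gamma_1$ converges in law to $N(0,2)$. Hence $\liminf P(\hat m=0)\ge1/2$. When $\hat m=0$, all six estimators equal $\widehat G_0+2\widehat G_1$, and $u^T(\widehat G_0+2\widehat G_1)u\to2$ almost surely. □

*Proof of Theorem 3(b). The chain.* Positive integers $q_2<q_3<\cdots$ will be chosen below. Put $h_k=e^{q_k}$ and $n_k=\lceil2^kh_k^2\rceil$. Take the following mutually independent stationary processes:

- chains $U$ and $V$ on $\{-1,1\}$, each changing sign with probability $1/4$;
- independent fair signs $\varepsilon_i$;
- for each $k\ge2$, a chain $\eta^k$ on $\{0,1,2\}$ that moves $0\to1$ with probability $1/n_k$, moves $1\to0$ and $1\to2$ with probability $1/2$ each, moves $2\to1$ with probability $1/k$, and otherwise stays put.

Each is reversible. The stationary law $\pi_k$ of $\eta^k$ satisfies $\pi_k(1)\le2/n_k$ and $\pi_k(2)\le k/n_k$. With $f_k(0)=0$, $f_k(1)=h_k$ and $f_k(2)=e^{-k}$, define

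$$F_i=e^{-1}+\sum_{k\ge2}f_k(\eta^k_i),\qquad \beta_i=(U_i+\varepsilon_iF_i,\;U_i+V_i)^T .$$

Since $\sum_k(k+2)/n_k<\infty$, only finitely many $\eta^k_i$ are nonzero at any time. The joint chain is therefore a reversible chain on a countable set. It is irreducible and aperiodic, since from every state, in exactly two steps, it can reach every state in which all $\eta^k$ vanish. As $e$ is transcendental, $\beta_i$ determines the joint state. So $\beta$ is itself a Markov chain with these properties.

The $L^2$ norm of $f_k(\eta^k_i)$ is at most $2^{(1-k)/2}+e^{-k}$, so $EF_1^2$ is bounded by a constant not depending on the $q_k$. The sequence $\varepsilon_iF_i$ is white noise, uncorrelated with $U$ and $V$. With $\Sigma$ and $w$ as in (1) and $\gamma_j\equiv\frac32\,4^{-j}$, it follows that

$$\Gamma_0=\gamma_0\Sigma+(EF_1^2)\,ww^T,\qquad\Gamma_j=\gamma_j\Sigma\quad(j\ge1).$$

Thus $\Gamma_1>0$ and $H_0$ is finite.

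*A rare pair of large values.* Let $\beta^{(k)}$ be defined like $\beta$, but omitting the $f_l$ with $l>k$. Suppose that $q_2,\ldots,q_{k-1}$ have been chosen. Then $\beta^{(k-1)}$ is a fixed bounded ergodic process with mean zero and with the same $\Gamma_j$ for $j\ge1$.

Let $E_k$ be the event that $\eta^k_1,\ldots,\eta^k_{n_k}$ has the form $0\cdots0\,1\,2\cdots2\,1\,0\cdots0$, that the distance $D$ between the two 1's satisfies $2k\le D<3k$, and that $\varepsilon$ has the same sign at those two times. Counting positions,

$$P(E_k)=\pi_k(0)\sum_{D=2k}^{3k-1}\frac{n_k-D-2}{n_k}\left(1-\frac1{n_k}\right)^{n_k-D-3}\frac1{8k}\left(1-\frac1k\right)^{D-2}.$$

As $q_k\to\infty$, this has a limit of at least $(8e)^{-1}(1-1/k)^{3k}\ge(512e)^{-1}>1/1400$.

On $E_k$, the difference $\beta^{(k)}-\beta^{(k-1)}$ vanishes at all but at most $3k$ of the first $n_k$ times. It takes the same value $\pm h_kw$ at two times $D$ apart, and has length at most 1 elsewhere. As $q_k\to\infty$, we have $h_k/n_k\to0$ and $h_k^2/n_k\to2^{-k}$.

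Put $d=\lfloor D/2\rfloor$, so that $k\le d<3k/2$, and put $M=16^k$. By the ergodic theorem for $\beta^{(k-1)}$, the sample matrices of $\beta^{(k)}$ at $n=n_k$ satisfy on $E_k$

$$\widehat\Gamma_0=\gamma_0\Sigma+c_kww^T+o_P(1),\qquad \widehat\Gamma_j=\gamma_j\Sigma+2^{-k}1_{\{j=d\}}ww^T+o_P(1)\quad(1\le j\le M).$$

Here $o_P(1)$ refers to $q_k\to\infty$ with $k$ fixed, and $0\le c_k\le EF_1^2+1$.

The limiting matrices are positive definite, and they decrease up to index $d-1$. Their running minimum at index $d$ is therefore

$$\gamma_d\left\{4\Sigma\wedge(\Sigma+tww^T)\right\},\qquad t=2^{-k}/\gamma_d\ge\tfrac23\,2^k .$$

The limit in (1) has quadratic form $-2$ at $u=(1,-1)^T$. So, for all large $k$, this running minimum has quadratic form less than $-\gamma_d<-8^{-k}$ at $u$.

*Choice of $q_k$.* By continuity of $\wedge$, for each large $k$ and every sufficiently large $q_k$, the following hold for $\beta^{(k)}$ at $n=n_k$ with probability at least $1/1400$:

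$$\hat m\ge M,\qquad u^T\widehat\Gamma_0u\le K,\qquad u^T\widehat\Gamma^{(2)}_du\le-8^{-k}\ \text{ for some }d<3k/2 .$$

Here $K>0$ is an absolute constant. The sequence $\widehat\Gamma^{(2)}_j$ decreases and $\widehat G_0\ge0$, so on this event

$$u^T\widehat H_3u\le u^T\widehat H_2u\le2dK-2(M-d)8^{-k}\le3kK-2^k. \tag{3}$$

Choose the $q_k$ successively so that this holds for all large $k$, and so that $n_{k-1}(k+2)/n_k\le2^{-k}$ for all $k\ge3$. Then $\beta$ and $\beta^{(k)}$ agree up to time $n_k$ except with probability at most

$$\sum_{l>k}\frac{n_k(l+2)}{n_l}\le2^{-k}.$$

Hence (3) holds for $\beta$ at $n=n_k$ with probability at least $1/1400-2^{-k}$. Since $3kK-2^k\le-k$ for large $k$, the result follows. □
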